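# Sensitive FISTA

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modified FISTA scheme of Liang and Schönlieb has three parameters $p,q,r$ and generates a convergent sequence. We ask how far its limit can move when a starting point within unit distance of a minimizer is moved by $\epsilon$. We determine the worst-case order for every concave parameter sequence $t_k$ satisfying the usual FISTA inequality. If the limiting inertia is at most $\sqrt5-2$, the order is $\epsilon$. Above this threshold it is $t_J/J$, where $J\approx\log(1/\epsilon)$. This equals $1/\log(1/\epsilon)$ for $r<4$, and $\sqrt{q/\log(1/\epsilon)}$ for $r=4,\ p=0$. For $r=4,\ p>0$ it equals $p$, however small $\epsilon$ is. Thus the original FISTA can send arbitrarily close starting points to minimizers a fixed distance apart, and a lazy start reduces this distance in proportion to $p$. The upper bounds hold for all iterates in any Hilbert space. The lower bounds hold for the limits in dimension three.**

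## I. Introduction

### A. Problem statement

Many models in imaging and learning lead to the problem

$$\min_{x\in\mathcal H}\ \Phi(x)\stackrel{\rm def}{=}R(x)+F(x)\tag{$\mathcal P$}$$

on a real Hilbert space $\mathcal H$, where

**(A.1)** $R:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex;
**(A.2)** $F:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient;
**(A.3)** $\Phi$ has a minimizer.

When there are several minimizers, the algorithm and its starting point decide which one is returned. We use the step-size $1/L$ throughout. After dividing $\Phi$ by $L$, we may assume $L=1$.

### B. Forward–Backward splitting and FISTA schemes

Forward–Backward splitting (FBS) iterates the nonexpansive map $T=\mathrm{prox}_R\circ(\mathrm{Id}-\nabla F)$. FISTA schemes add an inertial term.

**Algorithm 1:** FISTA with parameter sequence $\{t_k\}_{k\in\mathbb N}$

**Initial**: $t_0=1$, $a_0=0$, $x_0\in\mathcal H$, $x_{-1}=x_0$.
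**repeat**

$$a_k=\frac{t_{k-1}-1}{t_k}\ \ (k\ge1),\qquad y_k=x_k+a_k(x_k-x_{k-1}),\qquad x_{k+1}=Ty_k.\tag{1}$$

**until** *convergence*;

The "**FISTA-Mod**" scheme of Liang and Schönlieb [13] takes

$$t_k=\tfrac12\Big(p+\sqrt{q+rt_{k-1}^2}\Big).\tag{2}$$

The choice $(p,q,r)=(1,1,4)$ is the scheme "**FISTA-BT**" of Beck and Teboulle [4], and $r=4$ with small $p$ is called a *lazy start*. The scheme "**FISTA-CD**" of Chambolle and Dossal [6] takes $t_k=1+k/d$. Weak convergence of the iterates is proved in [6] for $d>2$, in [13] for $r=4$ and $0<p<1$, and in [5], [9] for FISTA-BT.

### C. Dependence on the starting point

Two runs of FBS never move apart. FISTA is also well behaved on quadratics [7]. In finite-dimensional least squares, for instance, its limit is the projection of $x_0$ onto the solution set.

For general convex functions, the closest earlier work is by Attia and Koren [2]. They show that two runs of FISTA-CD with $d=2$ can separate exponentially fast. In their one-dimensional example, the separation they guarantee is of order $1/\log^2(1/\epsilon)$ relative to the distance to a minimizer, where $\epsilon$ is the initial perturbation. This tends to zero with $\epsilon$, while their upper bound grows exponentially in $k$. The recent stability bounds of [11] concern a different, on-average notion.

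These results leave a question open. Is the minimizer selected by FISTA a uniformly continuous function of $x_0$, and how does the answer depend on $p,q,r$? We answer it with matching upper and lower bounds.

## II. The modulus of continuity of FISTA schemes

### A. Two observations

We assume throughout that

**(T)** $t_0=1$, the sequence $\{t_k\}_{k\in\mathbb N}$ is nondecreasing and concave, and $t_k^2-t_k\le t_{k-1}^2$ for $k\ge1$.

FISTA-CD satisfies (T) for $d\ge2$. So does FISTA-Mod for $p\in[0,1]$, $q\in\,]0,(2-p)^2]$ and $r\in\,]0,4]$, provided $t_1\ge1$, which is automatic for $r=4$. Indeed, the map $t_{k-1}\mapsto t_k$ in (2) has slope in $[0,1]$, and

$$t_k^2-t_k=\tfrac r4t_{k-1}^2-(1-p)t_k+\tfrac{q-p^2}4\le t_{k-1}^2 .$$

*a) The inertia:* Condition (T) gives $t_k-t_{k-1}\le\min\{1,t_k/k\}$. Hence

$$\frac{t_k}k\ \text{ is nonincreasing},\qquad 1-a_k=\frac{1+t_k-t_{k-1}}{t_k}\in\Big[\frac1{t_k},\frac2{t_k}\Big].\tag{3}$$

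**Observation I:** $a_k$ is nondecreasing, with limit $a_\infty=1-1/\lim t_k$.

*b) The effective step:* Let $\tau_0=1$ and $\tau_k=1+a_k\tau_{k-1}$. On a linear objective, the $k$-th step of (1) is $\tau_k$ times that of FBS. By (3), $t_k-3\le a_kt_{k-1}\le t_k-1$. Induction then gives the following.

**Observation II:** $\tau_k$ is nondecreasing, and $t_k/3\le\tau_k\le t_k$.

### B. Main result

Consider two runs $\{x_k\}$ and $\{x_k'\}$ of (1) on the same problem, such that

$$\|x_0-x_0'\|\le\epsilon,\qquad\|x_0-x^\star\|\le1,\qquad\|x_0'-x^\star\|\le1\tag{4}$$

for some minimizer $x^\star$. The unit distance is a normalization: replacing $\Phi$ by $\lambda^2\Phi(\cdot/\lambda)$ preserves $L$ and multiplies all runs by $\lambda$. We define two moduli:

- $\omega(\epsilon)$ is the supremum of $\sup_k\|x_k-x_k'\|$ over all spaces, problems and such pairs of runs;
- $\omega_\infty(\epsilon)$ is the supremum of $\|\lim x_k-\lim x_k'\|$ over problems on $\mathbb R^3$ and such pairs of convergent runs.

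Clearly $\omega_\infty\le\omega$, and $\omega$ also bounds the distance between weak limits.

**Theorem II.1 (Modulus of continuity).** *Assume (T), let $\epsilon\in\,]0,1[$ and put $J=\lceil\log_4(1/\epsilon)\rceil$.*

(i) *If $a_\infty\le\sqrt5-2$, then $\epsilon\le\omega_\infty(\epsilon)\le\omega(\epsilon)\le\epsilon/\sqrt{1-a_\infty}$.*

(ii) *If $a_\infty>\sqrt5-2$, there is $\underline c>0$ such that, for all sufficiently small $\epsilon$,*

$$\underline c\,\frac{t_J}J\le\omega_\infty(\epsilon)\le\omega(\epsilon)\le81\,\frac{t_J}J .$$

*When $a_\infty=1$, the constant $\underline c$ is absolute.*

(iii) *If only problems with $R=0$ are admitted, then (i) and (ii) hold with $1/3$ in place of $\sqrt5-2$.*

For FISTA-Mod with $r<4$, the fixed point of (2) gives

$$a_\infty=1-\frac{4-r}{2p+\sqrt{rp^2+(4-r)q}},$$

which is $r/4$ when $p=q=1$ [13]. For $r=4$ we have $t_k/k\to p/2$, and $t_k^2=1+qk/4$ if $p=0$. Substitution yields the next result.

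**Corollary II.2 (Effects of $p,q,r$).** *As $\epsilon\to0$, both moduli have the orders below. In the last three rows the implied constants are absolute.*

| Scheme | Order |
|---|---|
| FISTA-Mod, $r<4$, $a_\infty\le\sqrt5-2$ | $\epsilon$ |
| FISTA-Mod, $r<4$, $a_\infty>\sqrt5-2$ | $1/\log(1/\epsilon)$ |
| FISTA-Mod, $r=4$, $p=0$ | $\sqrt{q/\log(1/\epsilon)}$ |
| FISTA-Mod, $r=4$, $p>0$ (including FISTA-BT) | $p$ |
| FISTA-CD | $1/d$ |

**Remark II.3.** Under (T), the $O(1/k^2)$ rate is incompatible with a uniform modulus of continuity. To see this, fix $k$, let $S=\sum_{i<k}\tau_i$, and minimize $x/(2S)$ over $x\ge0$ from $x_0=1$. Then $x_k=1/2$, and the error is $1/(4S)\ge1/(4kt_k)$. A worst-case rate $A/k^2$ therefore forces $t_k/k\ge1/(4A)$. Hence $\omega_\infty(\epsilon)\ge\underline c/(4A)$ for every $\epsilon>0$.

**Remark II.4.** The constants are not optimized, and the required smallness of $\epsilon$ depends on $\{t_k\}$. The upper bounds also hold for smaller step-sizes, whereas the lower bounds are proved only for the step-size $1/L$. We do not treat dimensions one and two, or the adaptive scheme of [13], whose $t_k$ may decrease.

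The lower bound in (i) is attained by $\Phi=0$. The other claims are proved in Sections III and IV.

## III. Upper bounds

Write $e_k=x_k-x_k'$. We use the following standard facts [3]:

- $\mathrm{prox}_R$ and $\mathrm{Id}-\nabla F$ are firmly nonexpansive;
- the conjugate $F^*$ is $1$-strongly convex.

### A. Small inertia

The thresholds $1/3$ and $\sqrt5-2$ are known as sufficient conditions for convergence [1], [12]. Here we apply the Lyapunov argument of Alvarez and Attouch [1] to the difference of two runs.

**Proof of the upper bound in (i) and its analogue in (iii).** Firm nonexpansiveness of the two factors of $T$ gives

$$\|Ty-Ty'\|^2\le\|y-y'\|^2-\nu\|(y-Ty)-(y'-Ty')\|^2,$$

with $\nu=1/2$ in general and $\nu=1$ if $R=0$. Put $\Delta_k=e_k-e_{k-1}$. Then

$$\begin{aligned}\|e_k+a_k\Delta_k\|^2&=(1+a_k)\|e_k\|^2-a_k\|e_{k-1}\|^2+a_k(1+a_k)\|\Delta_k\|^2,\\ \|\Delta_{k+1}-a_k\Delta_k\|^2&\ge(1-a_k)\|\Delta_{k+1}\|^2-a_k(1-a_k)\|\Delta_k\|^2 .\end{aligned}$$

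Let $\psi(a)=a(1+a)+\nu a(1-a)$ and $E_k=\|e_k\|^2-a_k\|e_{k-1}\|^2+\psi(a_k)\|\Delta_k\|^2$. The three relations give

$$\|e_{k+1}\|^2-a_k\|e_k\|^2+\nu(1-a_k)\|\Delta_{k+1}\|^2\le E_k .$$

Both $\psi$ and $a_k$ are nondecreasing, so $E_{k+1}\le E_k$ whenever $\psi(a_\infty)\le\nu(1-a_\infty)$. This condition reads $a_\infty\le\sqrt5-2$ for $\nu=1/2$, and $a_\infty\le1/3$ for $\nu=1$. Since $E_0=\|e_0\|^2$, we get $\|e_k\|^2\le a_\infty\|e_{k-1}\|^2+\|e_0\|^2$. Therefore $\|e_k\|^2\le\|e_0\|^2/(1-a_\infty)$. □

### B. The momentum as an approximate subgradient

Above the threshold we view (1) as an inexact proximal method with steps $\tau_k$. The reading of momentum as an averaged gradient appears in [10]. Comparing trajectories through summed convexity gaps is in the spirit of [14].

Let $g_k=\nabla F(y_k)$ and $s_k=y_k-g_k-x_{k+1}\in\partial R(x_{k+1})$. With $\beta_k=1-1/\tau_k$ and $m_0^F=m_0^R=0$, define

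$$m^F_{k+1}=\beta_km_k^F+(1-\beta_k)g_k,\qquad m^R_{k+1}=\beta_km_k^R+(1-\beta_k)s_k,\qquad m_k=m_k^F+m_k^R .$$

Since $a_k\tau_{k-1}=\tau_k-1$, induction gives

$$x_{k+1}=x_k-\tau_km_{k+1}.\tag{5}$$

For a convex function $f$, let $\Gamma_f(x,u)=f(x)+f^*(u)-\langle u,x\rangle\ge0$. It vanishes exactly when $u\in\partial f(x)$, and it satisfies

$$\Gamma_f(x',u)+\Gamma_f(x,u')=\Gamma_f(x,u)+\Gamma_f(x',u')+\langle u'-u,x'-x\rangle.\tag{6}$$

For $k\ge1$ put

$$\hat x_k=x_k+m_k,\qquad\delta_k=\Gamma_R(x_k,m_k^R)+\Gamma_F(\hat x_k,m_k^F).$$

This is finite, because $m_k^R$ and $m_k^F$ are convex combinations of subgradients. Moreover $\delta_1=0$, because $\hat x_1=y_0$.

**Lemma III.1 (Evolution of the gap).** *For $k\ge1$,*

$$\delta_{k+1}\le\beta_k\delta_k+\tfrac12\tau_k(\tau_k-1)\big(\|m_k\|^2-\|m_{k+1}\|^2\big).$$

**Proof.** Write $\beta=\beta_k$, $v=x_{k+1}-x_k$, $u=g_k+s_k-m_k$ and $h=g_k-m_k^F$. Then

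$$\hat x_{k+1}-\hat x_k=v+(1-\beta)u,\qquad\hat x_{k+1}-y_k=-\beta u,\qquad u+v=-\tau_km_k .$$

Convexity of $R^*$, the equality $\Gamma_R(x_{k+1},s_k)=0$ and (6) give

$$\Gamma_R(x_{k+1},m^R_{k+1})\le\beta\,\Gamma_R(x_k,m_k^R)+\beta\langle s_k-m_k^R,v\rangle .$$

Strong convexity of $F^*$ and (6) give

$$\Gamma_F(\hat x_{k+1},m^F_{k+1})\le\beta\,\Gamma_F(\hat x_k,m^F_k)+\beta\langle h,v+(1-\beta)u\rangle+\Gamma_F(\hat x_{k+1},g_k)-\tfrac{\beta(1-\beta)}2\|h\|^2 .$$

By the descent lemma, $\Gamma_F(\hat x_{k+1},g_k)\le\beta^2\|u\|^2/2$. Adding the two bounds and using $\langle h,u\rangle-\frac12\|h\|^2\le\frac12\|u\|^2$, we obtain

$$\delta_{k+1}\le\beta\delta_k+\beta\langle u,v\rangle+\tfrac\beta2\|u\|^2=\beta\delta_k+\tfrac\beta2\big(\|u+v\|^2-\|v\|^2\big).$$

The claim follows from (5) and $\beta\tau_k^2=\tau_k(\tau_k-1)$. □

**Lemma III.2 (Two runs).** *With primes referring to the second run,*

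$$\|e_{k+1}\|^2\le\|e_k\|^2+4\tau_k(\delta_{k+1}+\delta'_{k+1}).$$

**Proof.** We omit the index $k+1$. Put $u=m-m'$ and $h=m^F-m'^F$, and split $\delta=\delta^R+\delta^F$ as in its definition. By (6),

$$\langle u-h,e\rangle\ge-\delta^R-\delta'^R .$$

The function $\Gamma_F(z,\cdot)$ is nonnegative and $1$-strongly convex, so $\Gamma_F(z,m^F)+\Gamma_F(z,m'^F)\ge\|h\|^2/4$ for every $z$. Taking $z=\hat x$ and $z=\hat x'$, and using (6), gives

$$\langle h,e+u\rangle\ge\tfrac12\|h\|^2-2\delta^F-2\delta'^F .$$

Together these imply $\langle u,e\rangle\ge-2(\delta+\delta')-\frac12\|u\|^2$. By (5), $e_k=e+\tau_ku$. Hence

$$\|e_k\|^2\ge\|e\|^2-4\tau_k(\delta+\delta')+(\tau_k^2-\tau_k)\|u\|^2,$$

and $\tau_k\ge1$. □

### C. Saturation of the perturbation

We first recall the energy estimates of [4], [6]. For all $x,y$, by [4, Lemma 2.3],

$$\Phi(Ty)+\tfrac12\|Ty-x\|^2\le\Phi(x)+\tfrac12\|y-x\|^2 .$$

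Let $W_k=\Phi(x_k)-\Phi(x^\star)$, $v_k=x_k-x_{k-1}$, $z_0=x_0$ and $z_{k+1}=x_k+t_kv_{k+1}$. Take $y=y_k$, first with $x=x_k$ and then with $x=(1-1/t_k)x_k+x^\star/t_k$. This gives

$$W_{k+1}+\tfrac12\|v_{k+1}\|^2\le W_k+\tfrac12a_k^2\|v_k\|^2,\tag{7}$$

$$t_k^2W_{k+1}+\tfrac12\|z_{k+1}-x^\star\|^2\le(t_k^2-t_k)W_k+\tfrac12\|z_k-x^\star\|^2,\tag{8}$$

where the term $W_0$ is absent from (8) when $k=0$. Sum (8), and note that $x_{k+1}$ is a convex combination of $x_k$ and $z_{k+1}$. Under (4) we get, for $k\ge1$,

$$\|x_k-x^\star\|\le1,\qquad W_k\le\tfrac12,\qquad\sum_{i\ge1}(t_{i-1}^2-t_i^2+t_i)W_i\le\tfrac12.\tag{9}$$

**Lemma III.3 (Tail of the gaps).** *Suppose $a_\infty>0$ and $\lim t_k/k<1/10$. There is $J_0$, depending only on $\{t_k\}$, such that every run with $\|x_0-x^\star\|\le1$ satisfies*

$$\sum_{k>J}\tau_{k-1}\delta_k\le800\,(t_J/J)^2\qquad\text{for all }J\ge J_0 .$$

**Proof.** Fix $j\ge10$ such that $t_k\le k/10$ for $k\ge j$. All sums below run over $k\ge j$. In this range $t_k^2-t_{k-1}^2\le t_k/5$, so (9) gives $\sum t_kW_k\le5/8$.

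We use one summation argument twice. Suppose that $A_k=B_k+U_k$ with $B_k,U_k\ge0$, and that $A_{k+1}\le A_k-B_k/t_k$. Let $b_k>0$ satisfy $b_{k-1}\ge(1-5/k)b_k$. Since $5/k\le1/(2t_k)$,

$$b_kA_{k+1}\le b_{k-1}A_k-\frac{b_kB_k}{2t_k}+\frac{5b_kU_k}k .$$

Summing gives

$$\sum\frac{b_kB_k}{2t_k}\le b_{j-1}A_j+5\sum\frac{b_kU_k}k.\tag{10}$$

Let $\chi_k=\min\{1,k/J\}$. By (3) and Bernoulli's inequality, any product of at most five factors taken from $k,t_k,\chi_k$ is an admissible $b_k$.

*First application.* Take $B_k=\frac12\|v_k\|^2$, $U_k=W_k$ and $b_k=\chi_kkt_k$. The hypothesis follows from (7) and $1-a_k^2\ge1/t_k$. By (9), $b_{j-1}A_j=O(1/J)$, uniformly over the runs. For large $J$, (10) therefore yields

$$\sum\chi_kk\|v_k\|^2\le13 .$$

*Second application.* Since $a_\infty>0$, concavity gives $t_1>1$, and so $\tau_k>1$ for $k\ge2$. Take

$$B_k=\frac{\delta_k}{\tau_{k-1}(\tau_{k-1}-1)},\qquad U_k=\tfrac12\|m_k\|^2,\qquad b_k=\chi_kk^2t_k^2 .$$

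Lemma III.1 and Observation II give

$$A_{k+1}\le\delta_k/\tau_k^2+U_k\le\beta_{k-1}B_k+U_k\le A_k-B_k/t_k .$$

Lemma III.1 and $\|m_k\|\le\|v_k\|\le2$ bound $A_j$ in terms of $\{t_k\}$ alone. So again $b_{j-1}A_j=O(1/J)$. Moreover $\tau_{k-1}\ge0.3\,t_k$, whence $U_k\le6\|v_k\|^2/t_k^2$. For large $J$, (10) gives

$$\tfrac12\sum\chi_kk^2t_kB_k\le30\cdot13+O(1/J)\le400 .$$

Finally, for $k>J$ we have $\tau_{k-1}\delta_k\le t_k^3B_k\le(t_J/J)^2\,\chi_kk^2t_kB_k$. □

**Proof of the upper bound in (ii) and its analogue in (iii).** If $\lim t_k/k\ge1/10$, then (9) gives $\omega(\epsilon)\le2\le20\,t_J/J$.

Otherwise, nonexpansiveness of $T$ gives $\|e_{k+1}\|\le2\|e_k\|+\|e_{k-1}\|$. Hence $\|e_k\|\le3^J\epsilon$ for $k\le J$. For $k>J$, Lemmas III.2 and III.3 give $\|e_k\|^2\le\|e_J\|^2+6400(t_J/J)^2$. Thus

$$\omega(\epsilon)\le3^J\epsilon+80\,t_J/J .$$

For small $\epsilon$ we have $3^J\epsilon\le4(3/4)^J\le1/J\le t_J/J$. □

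## IV. Lower bounds

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, with $\langle u,w\rangle=\mathrm{Re}(\bar uw)$ on $\mathbb C$. We construct two runs that drift together along the real axis and spiral outwards, opposite each other, in the complex plane. Using a drift to expose different curvatures at different times is an idea of [2]. Rotating trajectories were used for the heavy-ball method in [8].

### A. A convex function through two mirrored paths

As in Rockafellar's construction [15], the function will be a maximum of affine functions attached to the data.

**Lemma IV.1 (Interpolation).** *Let $\eta\in\,]0,1]$. Let $P_k=(\zeta_k,u_k)$ and $G_k=(-c_k,h_k)$, $k\in\mathbb N$, with $G_k=0$ for all large $k$. Suppose that for all $k$,*

$$|u_{k+1}-u_k|\le\tfrac\eta{10}(\zeta_{k+1}-\zeta_k),\qquad|h_{k+1}-h_k|\le c_k-c_{k+1},\qquad\langle h_k,u_k\rangle\ge\eta|h_k||u_k| .$$

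*Then there is a finite polyhedral convex function $f$ with $f(\zeta,u)=f(\zeta,-u)$ and $G_k\in\partial f(P_k)$ for all $k$.*

**Proof.** Set $f_0=0$ and $f_{k+1}=f_k+\frac12\langle G_k+G_{k+1},P_{k+1}-P_k\rangle$. Define

$$\ell_j^\pm(\zeta,u)=f_j-c_j(\zeta-\zeta_j)+\langle h_j,\pm u-u_j\rangle,\qquad f=\max_{j,\pm}\ell_j^\pm .$$

Only finitely many of these affine functions are distinct. Since $\ell_j^+(P_j)=f_j$, it suffices to fix $j$ and prove that $D_i^\pm=f_i-\ell_j^\pm(P_i)\ge0$ for all $i$.

We have $D_j^+=0$ and $D_i^-=D_i^++2\langle h_j,u_i\rangle$, so the claim holds for $i=j$. Suppose it holds for $i$, and let $i'$ be a neighbour of $i$ farther from $j$. Put

$$\bar c=\tfrac12\big(|c_i-c_j|+|c_{i'}-c_j|\big),\qquad Z=|\zeta_{i'}-\zeta_i| .$$

As $\zeta_k$ is nondecreasing and $c_k$ is nonincreasing,

$$D_{i'}^\pm-D_i^\pm=\bar cZ+\big\langle\tfrac12(h_i+h_{i'})\mp h_j,\ u_{i'}-u_i\big\rangle .$$

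The hypotheses imply $|h_l-h_j|\le|c_l-c_j|$ for all $l$. Therefore

$$D^+_{i'}-D^+_i\ge0.9\,\bar cZ\ge0,\qquad D^-_{i'}-D^-_i\ge\big(0.9\,\bar c-0.2\,\eta|h_j|\big)Z .$$

If $|c_{i'}-c_j|\ge\eta|h_j|/2$, the second increment is nonnegative as well. Otherwise $|h_{i'}-h_j|\le\eta|h_j|/2$, and so $|h_{i'}|\ge|h_j|/2$. In that case

$$\langle h_j,u_{i'}\rangle\ge\big(\eta|h_{i'}|-|h_{i'}-h_j|\big)|u_{i'}|\ge0,$$

which gives $D_{i'}^-\ge D_{i'}^+\ge0$. □

**Proposition IV.2 (Realization of a planar motion).** *Let $\eta\in\,]0,1]$ and $K\ge3$. Let $w_k,h_k^R,h_k^F\in\mathbb C$, with $w_{-1}=w_0$ and $h_k^R=h_k^F=0$ for $k\ge K$, satisfy*

$$w_k+a_k(w_k-w_{k-1})=w_{k+1}+h_k^R+h_k^F\qquad(k\ge0).\tag{11}$$

*Suppose that $|w_0|\le1$, that $|w_{K-1}|\le|w_K|$, and that*

$$\langle h_k^R,w_{k+1}\rangle\ge\eta|h_k^R||w_{k+1}|,\qquad\langle h_k^F,w_{k+1}+h_k^R\rangle\ge\eta|h_k^F||w_{k+1}+h_k^R|\qquad(k\ge0),\tag{12}$$

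$$\sum_{k\ge0}\big(|h^R_{k+1}-h^R_k|+|h^F_{k+1}-h^F_k|\big)\le\frac\eta{20},\qquad|w_{k+1}-w_k|\le\frac{\eta\tau_k}{20}\quad(k<K).\tag{13}$$

*Then*

$$\omega_\infty(|w_0|)\ge\frac{2|w_K|}{3Kt_K}.$$

*If $h^R\equiv0$, this bound is achieved by a problem with $R=0$.*

**Proof.** Let $\sigma_k$ denote the $k$-th term of the sum in (13). Put

$$c_k=1-\frac{10}\eta\sum_{i<k}\sigma_i\quad(k<K),\qquad c_k=0\quad(k\ge K).$$

Then $c_k\in[1/2,1]$ for $k<K$, and $c_k-c_{k+1}\ge10\sigma_k/\eta$ for all $k$.

Let $g_k=(-c_k,h_k^F)$ and $s_k=(-c_k,h_k^R)$, except that $s_k=0$ if $h^R\equiv0$. Define $x_{-1}=x_0=(0,w_0)$ and $x_{k+1}=y_k-g_k-s_k$, with $y_k$ as in (1). By (11), $x_k=(\zeta_k,w_k)$ for some real $\zeta_k$. The definition of $\tau_k$ gives $\zeta_{k+1}-\zeta_k\le2\tau_k$ for all $k$, and $\zeta_{k+1}-\zeta_k\ge\tau_k/2$ for $k<K$.

By (13), the steps $x_{k+1}-x_k$ with $k<K$ lie in the convex cone $\{(\zeta,u):|u|\le\eta\zeta/10\}$. So do the later steps, since each is a nonnegative multiple of the preceding one. The increments $s_{k+1}-s_k$ lie in the same cone.

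Apply Lemma IV.1 to the data $(x_{k+1},s_k)$ to obtain $R$, or take $R=0$ if $h^R\equiv0$. Apply it also to $(x_{k+1}+s_k,\,g_k)$ to obtain a function $f$. Let $F=\min_z\{f(z)+\frac12\|\cdot-z\|^2\}$. This function is convex, its gradient is $1$-Lipschitz, and $\mathrm{Id}-\nabla F=\mathrm{prox}_f$. By construction,

$$\mathrm{prox}_f(y_k)=x_{k+1}+s_k,\qquad\mathrm{prox}_R(x_{k+1}+s_k)=x_{k+1}.$$

Thus $\{x_k\}$ is a run of (1). By symmetry, so is $x_k'=(\zeta_k,-w_k)$.

Since $g_K=s_K=0$, the point $x_{K+1}$ minimizes both $F$ and $R$. By symmetry and convexity, so does $(\zeta_{K+1},0)$. Its distance to either starting point is at most $2(K+1)t_K+1\le3Kt_K$.

For $k\ge K$,

$$x_{k+1}=x_K+\Big(\sum_{i=K}^k\prod_{l=K}^ia_l\Big)(x_K-x_{K-1}).$$

Iterating $t_{l-1}-1=a_l+a_l(t_l-1)$ bounds the sum by $t_{K-1}-1$. Hence both runs converge, and $|\lim w_k|\ge|w_K|$ because $|w_{K-1}|\le|w_K|$. Rescaling by $1/(3Kt_K)$ proves the claim. □

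It remains to choose the planar motion. Both choices below start in the same way. Fix a large $k_0$, put $k_1=k_0+2$, and set

$$w_k=w_0\ \ (k\le k_0),\qquad w_{k_0+1}=0,\qquad w_{k_1}=-a_{k_0+1}w_0,\qquad w_{k+1}=\mu_kw_k\ \ (k_1\le k<K),\tag{14}$$

with $|\mu_k|>1$. For $k\ge K$, continue by (11) with zero forces. For $k\le k_1$ take $h_k^R=0$. The only nonzero forces in this range are then

$$h^F_{k_0}=w_0,\qquad h^F_{k_1}=\Big(\frac{1+a_{k_1}}{\mu_{k_1}}-1\Big)w_{k_1+1}.\tag{15}$$

The first satisfies (12), because $w_{k_0+1}=0$. In general, $h=\kappa w$ satisfies $\langle h,w\rangle\ge\eta|h||w|$ whenever $\mathrm{Re}\,\kappa\ge\eta|\kappa|$.

### B. Bounded $t_k$

**Proof of the lower bounds for $a_\infty<1$.** Let $a=a_\infty>\sqrt5-2$, and define $\lambda(a,\mu)=(1+a-a/\mu)/\mu$. At $\mu=e^{i\theta}$,

$$|\lambda|=1+\tfrac{a(1+a)}2\theta^2+O(\theta^4),\qquad\mathrm{Re}\,\lambda=1+\tfrac{3a-1}2\theta^2+O(\theta^4).\tag{16}$$

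Consequently, for the principal square root,

$$2\big(\mathrm{Re}\sqrt\lambda\big)^2=|\lambda|+\mathrm{Re}\,\lambda=2+\tfrac12(a^2+4a-1)\theta^2+O(\theta^4).$$

Since $a^2+4a-1>0$, a small $\theta\ne0$ gives $\mathrm{Re}\sqrt\lambda>1$ and $\mathrm{Re}\big((1+a)/\mu\big)>1$. Increase $|\mu|$ slightly above $1$, keeping both strict inequalities, and take $\mu_k=\mu$ in (14).

For $k_1<k<K$, the left side of (11) equals $\lambda(a_k,\mu)w_{k+1}$. Hence (11) holds with

$$\kappa_k=\sqrt{\lambda(a_k,\mu)}-1,\qquad h_k^R=\kappa_kw_{k+1},\qquad h_k^F=\kappa_k(w_{k+1}+h_k^R).$$

As $a_k\to a$, a sufficiently large $k_0$ ensures (12) for some $\eta>0$ independent of $K$.

The moduli $|w_k|$ grow geometrically from $k_1$ to $K$. So all steps before $K$, and the sum in (13), are at most $C|w_K|$, with $C$ independent of $K$. Choose $w_0$ so that $|w_K|$ is a small constant. Then (13) holds, and $|w_0|\le C'|\mu|^{-K}$.

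Finally, take $K$ to be a large fixed multiple of $J$, so that $|w_0|\le4^{-J}\le\epsilon$. Since $t_k$ is bounded, Proposition IV.2 gives $\omega_\infty(\epsilon)\ge\underline c\,t_J/J$.

If $a>1/3$, then (16) lets us choose $\mu$ with $\mathrm{Re}\,\lambda>1$. We may then take $h_k^R=0$ and $h_k^F=(\lambda(a_k,\mu)-1)w_{k+1}$, which gives the same bound with $R=0$. □

### C. Unbounded $t_k$

A spiral of fixed frequency only reaches a size of order one. To reach the size $t_K^2$, we slow it down during the last $t_K/4$ steps or so. Here $\lesssim$ and $\asymp$ hide absolute constants.

**Proof of the lower bounds for $a_\infty=1$.** Fix $k_0$ with $t_{k_0}\ge200$. For large $K$, put

$$M=\lfloor t_K/4\rfloor,\qquad n_k=\max\{100,\ k-K+M\},\qquad\xi=3+9i,\qquad\mu_k=1+\xi/n_k .$$

We have $100<M\le K/2$, and (3) gives $t_k\ge t_K/2$ for $k\ge K/2$. Therefore $n_k\le t_k/2$ for $k_0\le k\le K$. In this range,

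$$0\le(1-a_k)n_k\le1,\qquad n_k\le\tfrac32\tau_k .$$

*The angle condition.* Take $h^R\equiv0$. For $k_1<k<K$ we have $w_k-w_{k-1}=\xi w_k/(n_{k-1}+\xi)$. Hence (11) gives $h_k^F=(\xi+\theta_k)\phi_k$, where

$$\theta_k=(1-a_k)n_k-(n_k-n_{k-1})\in[-1,1],\qquad\phi_k=\frac{-\xi\,w_{k+1}}{(n_{k-1}+\xi)(n_k+\xi)}.$$

The number $-\xi(\xi+\theta_k)=72-3\theta_k-(54+9\theta_k)i$ has argument less than $\pi/4$ in absolute value. The denominator of $\phi_k$ has argument in $[0,0.18]$. So (12) holds with $\eta=1/2$. It also holds for (15), since $a_{k_1}\ge0.99$ and $\mu_{k_1}=1.03+0.09i$.

*The size conditions.* Choose $w_0$ so that $|w_K|=\rho M^2$, with $\rho>0$ to be fixed. Let $k_2=K-M+100$. Since $\log|1+\xi/n|=3/n+O(1/n^2)$,

$$|w_k|\asymp\rho\,n_k^3/M\quad(k_2\le k\le K),\qquad|w_k|\lesssim\rho\,1.03^{\,k-k_2}\quad(k\le k_2).\tag{17}$$

For $k_1\le k<K$, this gives $|w_{k+1}-w_k|=|\xi||w_k|/n_k\lesssim\rho\,n_k\lesssim\rho\tau_k$. The earlier steps are $\lesssim\rho$.

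We next bound the total variation of $h^F$.

- By (17), $\sum_{k\le k_2+1}|h_k^F|\lesssim\rho$.
- On the range $k_2<k<K$, we have $|\phi_k|\lesssim\rho\,n_k/M\le\rho$, and consecutive terms have ratio $1+O(1/n_k)$. This range has fewer than $M$ indices, so $\phi_k$ has total variation $\lesssim\rho$ there.
- On the same range, $\theta_k+1=(1-a_k)n_k$. The first factor is nonincreasing and at most $4/t_K$. The second is nondecreasing and at most $t_K/4$. Hence $\theta_k$ has total variation at most $2$.
- The final jump to zero is $|h^F_{K-1}|\lesssim\rho$.

The sum in (13) is therefore $\lesssim\rho$. Thus (13) holds for a sufficiently small absolute constant $\rho$.

*Conclusion.* Since $k_2\ge K/2$, (17) gives $|w_0|\le1.01^{-K}$ for large $K$. Take $K=140J$, so that $|w_0|\le4^{-J}\le\epsilon$. Proposition IV.2 gives a problem with $R=0$ for which

$$\omega_\infty(\epsilon)\ge\frac{2\rho M^2}{3Kt_K}\gtrsim\frac{t_K}K\ge\frac{t_J}{140J}.$$

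This completes the proof of Theorem II.1. □

### D. A single problem

The examples above depend on $\epsilon$. In infinite dimension, fixing the problem does not improve the modulus.

**Corollary IV.3 (No better modulus on a fixed problem).** *Assume (T) and $a_\infty>\sqrt5-2$. Let $\varrho$ be a positive nondecreasing function with $\varrho(\epsilon)=o(t_J/J)$ as $\epsilon\to0$. There are a problem on $\ell^2$ and starting points $x_0^{(n)}\to x_0$ whose runs converge strongly, with*

$$\frac{\|x_\infty^{(n)}-x_\infty\|}{\varrho\big(\|x_0^{(n)}-x_0\|\big)}\to+\infty .$$

*In particular, the limit need not be Hölder continuous in $x_0$. For FISTA-BT, FISTA-CD and lazy-start FISTA-Mod, any $\varrho$ tending to zero is allowed.*

**Proof.** Choose $\epsilon_n\to0$ with $\varrho(\epsilon_n)\le4^{-n}t_{J_n}/J_n$, where $J_n=\lceil\log_4(1/\epsilon_n)\rceil$. Take the example constructed above for $\epsilon_n$. Translate it and add constants, so that $F_n$ and $R_n$ both attain the minimum value $0$ at $x^\star=0$. Then rescale it by $2^{-n}$.

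Since $0\le F_n\le\frac12\|\cdot\|^2$ and $R_n\ge0$, the direct sum of these problems satisfies (A.1)–(A.3). The iteration acts blockwise. By (9), the $n$-th block stays within $2^{-n}$ of the origin, so blockwise convergence implies strong convergence.

Let $x_0$ use the first starting point in every block, and let $x_0^{(n)}$ use the mirrored one in block $n$ only. Then $\|x_0^{(n)}-x_0\|\le\epsilon_n$, while the limits differ by at least $\underline c\,2^{-n}t_{J_n}/J_n$. □
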